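# Near-optimal lower bounds for evaluating robust influence with threshold networks

Claude

*Autonomous unpublished manuscript*

**Abstract** In the deterministic linear threshold model, the robust influence of a seed set is the smallest number of nodes it activates after an adversary raises the thresholds by at most $B$ integer units in total. We ask how large a threshold network without uncertainty must be in order to evaluate this quantity for all seed sets of a given $n$-node network. For fixed $B\ge1$, one copy of the network per scenario uses $O(n^{B+1})$ nodes, and one time-expanded copy per scenario gives an acyclic network with $O(n^{B+2})$ nodes. We prove unconditionally that both exponents are optimal. The evaluating network may have unbounded in-degree and arbitrary nonnegative weights, and the bounds hold even for constant-factor approximation. It follows that a robust counterpart in the activation set form of Nannicini, Sartor, Traversi and Wolfler Calvo, valid for all seed sets, needs $n^{B+1-o(1)}$ constraints in the worst case, whatever auxiliary variables it uses.

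**Keywords** Influence maximization · Robust optimization · Lower bounds · Monotone circuits

**Mathematics Subject Classification** 90C17 · 90C11 · 68Q17

## 1 Introduction

Threshold networks describe how a behavior spreads among the members of a social network. Some nodes are chosen as *seeds*, and any other node becomes active once the weight of its active in-neighbors reaches its threshold. Influence maximization asks for a seed set of given size that activates as many nodes as possible. In the robust version, an adversary perturbs the data within a budget after the seeds are chosen.

A common way to solve a robust problem is to replace it with a *robust counterpart*, a larger problem of the same kind without uncertainty. For threshold networks, one can be built by making a copy of the network for every scenario. This paper studies how much of that duplication can be avoided.

**Literature review** Influence maximization was formulated as a discrete optimization problem by Kempe et al. [11]. We use the robust deterministic model of Nannicini et al. [14]. They express the nominal influence as a linear program with one constraint per minimal activation set, and dualize it to obtain a single-level formulation. They handle uncertainty by changing the objective during Branch-and-Cut, since the compact counterpart of Bertsimas and Sim [4] does not apply directly. In [14, Sect. 2] they suggest that additional variables, and in particular a time-expanded graph with $n^2$ nodes, might allow other ways to obtain a robust model.

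A threshold network is a monotone circuit, possibly with cycles, so the closest lower bounds come from the approximation method of Razborov [15]. Alon and Boppana [1] prove that, for fixed $k$, detecting a $k$-clique among $v$ vertices takes $\Omega(v^k/\log^k v)$ binary AND/OR gates. An adversary with budget $B$ can select $2B$ vertices of a graph on $\Theta(\sqrt n)$ vertices, and an $n$-node network can range over two more. Their theorem therefore gives a bound of $n^{B+1}/\operatorname{polylog} n$ for acyclic counterparts made of such gates. This is the largest exponent that we can extract from the literature.

Related bounds are known for AND/OR gates of unbounded fan-in, see Jukna [8], and for cyclic AND/OR circuits, see Cavalar and Oliveira [5]. Weighted threshold gates can be replaced by AND/OR circuits, see Beimel and Weinreb [3], but the polynomial overhead does not preserve exponents.

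On the cost of time expansion, Rivest [17] and Riedel and Bruck [16] give circuits in which cycles save a constant factor. Jukna and Schnitger [9] and Eppstein [6] prove that the Bellman–Ford algorithm is optimal, or nearly so, in restricted models. These results concern a single scenario.

**Contributions of this paper** For every fixed $B\ge1$ and $\varepsilon>0$, we construct networks with $n$ nodes and in-degree at most two for which every counterpart has at least $n^{B+1-\varepsilon}$ nodes, and every acyclic counterpart has at least $n^{B+2-\varepsilon}$ nodes. The costs of enumerating scenarios and of expanding time therefore multiply, although all scenarios share the same seeds. Both bounds count nodes only, with no restriction on the number of arcs or the magnitude of the weights. We also obtain a trade-off between size and variable range for a class of integer programs that contains both nominal formulations of [14].

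By a counterpart we mean a threshold network with nonnegative weights that is correct for seed sets of every cardinality, as the inner problems of [14] are. We make no claim about arbitrary linear or mixed-integer reformulations.

The proof uses Razborov's method with sunflowers in a probabilistic form, in the spirit of Rossman [18] and Alweiss et al. [2]. Testing a circuit on paths and cuts goes back to Karchmer and Wigderson [10], and testing a fixed order of updates on a random path appears in [6]. To these we add seeds that behave almost independently in different scenarios (Lemma 2), an approximation step for weighted thresholds (Lemma 5), and an encoding argument that exploits acyclicity in each scenario (Lemma 6).

Section 2 defines the model and states the main theorem. Section 3 constructs the hard network. Section 4 approximates an arbitrary counterpart, and Sect. 5 completes the proof. Section 6 treats integer programs and Sect. 7 concludes.

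## 2 Problem formulation

A *network* is a loopless directed graph with arc weights $w_{ij}\ge0$ and thresholds $t_j\ge0$. An *activation set* of node $j$ is a set $I$ of in-neighbors with $\sum_{i\in I}w_{ij}\ge t_j$. Initially only the seeds are active. In each round, every node with an activation set of active nodes becomes active, and it stays so. The *influence* is the final number of active nodes.

Let $G$ be a network on $V=[n]=\{1,\dots,n\}$ with positive integer data. A *scenario* is a vector $\theta\in\mathbb Z_{\ge0}^V$ with $\sum_j\theta_j\le B$. For a seed vector $y\in\{0,1\}^V$, the *robust influence* $\mathrm{RI}(y)$ is the minimum, over all scenarios, of the influence under thresholds $t+\theta$. This is model (1) of [14] with integer data, unit tolerance, node budget $B$, no arc budget and no individual caps. Appendix A summarizes the notation.

**Definition 1** Let $H$ be a network whose nodes include $V$ and an output node $o$. We say that $H$ *accepts* $y$ if the seeds $y$ activate $o$ in $H$.

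- $H$ is a *$k$-evaluator* for $G$ if it accepts exactly the vectors $y$ with $\mathrm{RI}(y)\ge k$.
- $H$ is an *$\eta$-separator* for $G$ if it accepts every $y$ with $\mathrm{RI}(y)\ge n/2$ and no $y$ with $\mathrm{RI}(y)\le n^{1-\eta}$.

The arcs of $H$ need not be related to those of $G$, and its data may be real numbers. For fixed $\eta>0$ and large $n$, every $\lceil n/2\rceil$-evaluator is an $\eta$-separator. Adding one output node also gives a separator from any network in which a nonnegatively weighted count of active nodes approximates $\mathrm{RI}$ within a constant factor.

**Proposition 1** *For fixed $B$, every $G$ and every $k\in[n]$, there is a $k$-evaluator with $O(n^{B+1})$ nodes and an acyclic one with $O(n^{B+2})$ nodes.*

*Proof* There are $\binom{n+B}{B}$ scenarios. For each scenario $\theta$, take a copy of $G$ with thresholds $t+\theta$, and join each $j\in V$ to its copy by an arc of weight $t_j+\theta_j$. Add a node that activates when $k$ nodes of the copy are active. The output activates when all these counting nodes are active.

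For the acyclic version, replace each copy by $n$ layers of $n$ nodes, with $V$ as layer zero. Node $(j,\ell)$ has threshold $t_j+\theta_j$. It receives an arc of that weight from $(j,\ell-1)$, and an arc of weight $w_{ij}$ from $(i,\ell-1)$ for each in-neighbor $i$ of $j$. □

Our main result is that neither exponent can be lowered.

**Theorem 1** *For every integer $B\ge1$ and every $\varepsilon>0$ there is $\eta>0$ with the following property. For all sufficiently large $n$ there is an $n$-node network $G$, with in-degree at most two and with weights and thresholds in $[B+2]$, such that:*

1. *every $\eta$-separator for $G$ has at least $n^{B+1-\varepsilon}$ nodes;*
2. *every acyclic $\eta$-separator for $G$ has at least $n^{B+2-\varepsilon}$ nodes.*

## 3 The hard network

Fix an integer $h\ge3$ such that

$$\frac{h(B+1)-2}{h+B+6}>B+1-\varepsilon,\qquad \frac{h(B+2)-3}{h+B+6}>B+2-\varepsilon. \tag{1}$$

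We use the constants

$$\eta=\frac1{h+B+7},\qquad A=h(B+2),\qquad K=4A^{h+2},\qquad \beta=2^{-2K-2},$$

and the growing parameters

$$m=\lfloor n^{1/(h+B+6)}\rfloor,\qquad N=m^h,\qquad L=hN,\qquad r=\lceil\ln^6m\rceil .$$

Throughout, $n$ is sufficiently large, and implied constants depend only on $B$ and $h$.

### 3.1 Construction

We first define an auxiliary digraph $D$. We speak of *vertices* of $D$ and of *nodes* of networks.

A *site* is a pair $(i,a)\in\mathbb Z_h\times[m]^h$, and $i$ is its *layer*. Each site contains $m^2$ vertices. Every vertex of site $(i-1,a)$ has an arc to every vertex of site $(i,a')$ whenever $(a_2,\dots,a_h)=(a'_1,\dots,a'_{h-1})$. There are two further vertices, the *terminals* $v_{\rm in}$ and $v_{\rm out}$, both assigned to layer $0$. The first has an arc to every vertex of layer $1$, and the second has an arc from every vertex of layer $-1$. The layer of an arc is that of its head. In total, $D$ has $O(m^{h+5})$ arcs.

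Let $\Gamma=[m]^B$. A *pattern* is a map $s:\mathbb Z_h\to\Gamma$, so there are $N^B$ patterns.

**Definition 2** A *link* is a triple $(u,v,\alpha)$, where $u\ne v$ are vertices and $\alpha$ is a nonempty partial map from $\mathbb Z_h$ to $\Gamma$. The link *applies* to a pattern $s$ if $s$ extends $\alpha$. It is *long* if $\alpha$ is itself a pattern, and *short* otherwise. It is an *input link* if $(u,v)$ is an arc of $D$ and $\alpha$ is defined only on the layer of that arc.

For a set $Y$ of input links, let $D_s(Y)$ be the subgraph of $D$ formed by the links of $Y$ that apply to $s$. We build $G$ so that the adversary chooses $s$, and the diffusion then searches $D_s(Y)$.

Consider a node with two entering arcs of weight $B+1$. With threshold $1$ it computes an OR, and with threshold $B+2$ it computes an AND. Raising the threshold by at most $B$ changes neither function. Larger ANDs and ORs are built as binary trees. The network $G$ has the following nodes.

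- A node $v_{\rm in}$, and one node for each input link. These have threshold $1$ and no entering arcs.
- A *control* $(b,a)$ for each $b\in[B]$ and $a\in[m]^h$. It has threshold $1$ and a single entering arc, of weight $1$, from $v_{\rm in}$. The controls with the same $b$ form a *group*.
- A node $\mathsf{digit}(b,i,d)$ for each $b\in[B]$, $i\in\mathbb Z_h$ and $d\in[m]$. It is the AND of all controls $(b,a)$ with $a_i\ne d$, where indices are taken modulo $h$.
- A node $\mathsf{select}(i,\gamma)$ for each $i\in\mathbb Z_h$ and $\gamma\in\Gamma$. It is the AND of $\mathsf{digit}(b,i,\gamma_b)$ over all $b$.
- A node for each vertex $v\neq v_{\rm in}$. It is the OR, over all input links $e=(u,v,\{i\mapsto\gamma\})$, of the AND of $u$, $e$ and $\mathsf{select}(i,\gamma)$.
- A node $\mathsf{success}$. It is the OR of $v_{\rm out}$ and of the $B$ ANDs of whole groups.

So far we have used $O(m^{h+B+5})\le n^{1-\eta}$ nodes. The remaining nodes, at least $n/2$ of them, form a directed path leaving $\mathsf{success}$, with weights $B+1$ and thresholds $1$. From now on, a set $Y$ of input links also denotes the seed set $Y\cup\{v_{\rm in}\}$.

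**Lemma 1** *If $D_s(Y)$ has a path from $v_{\rm in}$ to $v_{\rm out}$ for every pattern $s$, then $\mathrm{RI}(Y)\ge n/2$. Otherwise $\mathrm{RI}(Y)\le n^{1-\eta}$.*

*Proof* The only effect of a scenario is to disable at most $B$ controls, and any $B$ controls can be disabled. If some group is untouched, then $\mathsf{success}$ activates. Otherwise exactly one control $(b,a^b)$ is disabled in each group. Then $\mathsf{select}(i,\gamma)$ activates exactly when $\gamma=s(i)$, where $s(i)=(a^1_i,\dots,a^B_i)$. Every pattern arises in this way, and $\mathsf{success}$ activates exactly when $D_s(Y)$ has the required path. □

Lemma 1 also holds if the $B$ units are split in any fixed way between raising thresholds and lowering weights. It holds under relative caps $\Delta>0$ on the deviations if each control has weight and threshold $\lceil1/\Delta\rceil$. The rest of the proof uses $G$ only through Lemma 1, so the lower bounds extend to these variants.

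### 3.2 Seeds with large robust influence

We define a random triple $X=(\xi,\iota,\rho)$. It describes a random walk through the sites, along which each pattern follows its own sequence of vertices.

For a string $\xi\in[m]^{L+h-2}$ and a *time* $1\le\tau\le L-1$, the *window* of $\tau$ consists of the positions $\tau,\dots,\tau+h-1$. The site of $\tau$ is $(\tau\bmod h,(\xi_\tau,\dots,\xi_{\tau+h-1}))$. Call $\xi$ *balanced* if no site belongs to more than $m$ times. Times in the same residue class have disjoint windows, so a uniform string is unbalanced with probability at most

$$hN\binom N{m+1}N^{-m-1}\le \frac{hN}{(m+1)!}\le\frac12 .$$

We choose $\xi$ uniformly among balanced strings.

The *points* are $(0,0)$, $(L,0)$, and the pairs $(\tau,c)$ with $1\le\tau\le L-1$ and $c\in\mathbb Z_m$. The injection $\iota$ maps points to vertices. It sends $(0,0)$ to $v_{\rm in}$ and $(L,0)$ to $v_{\rm out}$. Independently for each site, it sends the at most $m^2$ points whose time has that site to the vertices of the site, by a uniformly random injection.

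Finally, independently of $\xi$ and $\iota$, choose *shifts* $\rho(\tau,\gamma)\in\mathbb Z_m$ for $\tau\in[L]$ and $\gamma\in\Gamma$, uniformly subject to

$$\sum_{\tau\equiv i\ (\mathrm{mod}\ h)}\rho(\tau,\gamma)=0\qquad\text{for all } i\in\mathbb Z_h,\ \gamma\in\Gamma. \tag{2}$$

**Definition 3** A link $(u,v,\alpha)$ *holds* in $X$ if $u=\iota(\sigma,c)$ and $v=\iota(\sigma',c')$ with $\sigma<\sigma'$, the domain of $\alpha$ is the set of residues of $\sigma+1,\dots,\sigma'$, and

$$c'=c+\sum_{\tau=\sigma+1}^{\sigma'}\rho\bigl(\tau,\alpha(\tau\bmod h)\bigr). \tag{3}$$

Its *interval* is then the real interval $[\sigma,\sigma']$, and its *length* is $\sigma'-\sigma$.

A link that holds is long exactly when its length is at least $h$.

Let $Y(X)$ be the set of input links that hold. For any pattern $s$, start at $(0,0)$ and add $\rho(\tau,s(\tau\bmod h))$ at each step $\tau$. By (2) this ends at $(L,0)$, and the image under $\iota$ is a path in $D_s(Y(X))$. Hence $\mathrm{RI}(Y(X))\ge n/2$ for every $X$.

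The next lemma limits how much different patterns can share.

**Lemma 2** *For any $K$ distinct links, the probability that all of them hold with length at most $L/2$ is at most $(2/m)^A$.*

*Proof* Suppose first that the links have more than $2A$ distinct ends. We can then greedily select links $e_1,\dots,e_A$ such that $e_j$ has an end $v_j$ that is neither a terminal nor an end of an earlier selected link.

Condition on $\xi$ and $\rho$, and complete the injection at each site to a uniform bijection by adding dummy points. Reveal the preimages of the ends of $e_1,e_2,\dots$ in order, leaving $v_j$ last among the ends of $e_j$. When its turn comes, the preimage of $v_j$ is uniform among at least $m^2-2A$ candidates. At most $m$ times have the site of $v_j$, and for each of them (3) allows at most one point. So $e_j$ holds with conditional probability at most $m/(m^2-2A)\le2/m$.

Now suppose that there are at most $2A$ ends. Then at least $K/(4A^2)=A^h$ links share the same pair $(u,v)$. Condition on $\xi$ and $\iota$. Unless the probability is zero, these links have a common interval $[\sigma,\sigma']$ of length at most $L/2$, and their maps have a common domain. Since $A^h>(A-1)^h$, the maps take at least $A$ distinct values on some layer $i$.

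The steps $\sigma+1,\dots,\sigma'$ omit a step of every residue class. Their shifts are therefore independent and uniform in spite of (2). Fix one of these steps $\tau\equiv i$, and condition on the shifts of the others. Then (3) prescribes at least $A$ of the shifts $\rho(\tau,\cdot)$, an event of probability at most $m^{-A}$. □

### 3.3 Seeds with small robust influence

Fix a pattern $s$. A *random cut* $z$ assigns $1$ to $v_{\rm in}$, $0$ to $v_{\rm out}$, and independent uniform bits to the other vertices. It *violates* a link $(u,v,\alpha)$ if the link applies to $s$, $z_u=1$ and $z_v=0$. It *satisfies* a set of links if it violates none of them. Let $Y(s,z)$ be the set of input links that are not violated. By Lemma 1, $\mathrm{RI}(Y(s,z))\le n^{1-\eta}$.

**Definition 4** A *term* is a set of at most $K$ links. The *closure* $\mathrm{cl}(T)$ of a term $T$ consists of the links $(u_0,u_p,\alpha_1\cup\dots\cup\alpha_p)$ such that $p\ge1$, the vertices $u_0,\dots,u_p$ are distinct, each $(u_{j-1},u_j,\alpha_j)$ is in $T$, and the maps $\alpha_j$ agree wherever their domains meet.

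If all links of $T$ hold in $X$, then so does every link of $\mathrm{cl}(T)$. Its interval is the concatenation of at most $K$ intervals of links of $T$.

We use McDiarmid's inequality [13]: if changing the $j$-th of several independent variables changes a function $F$ by at most $p_j$, then $\Pr[F\le\mathbb EF-\lambda]\le\exp(-2\lambda^2/\sum_jp_j^2)$ for $\lambda>0$.

**Lemma 3** *Let $C$ be a term, and let $T$ be a random term independent of $z$. Suppose that each link outside $C$ that applies to $s$ belongs to $\mathrm{cl}(T)$ with probability at most $(\ln m)^{-5}$. Then, except with probability $\exp(-\beta^2\ln^2m/K)$ over $z$,*

$$z\text{ satisfies }C\quad\Longrightarrow\quad\Pr\nolimits_T[z\text{ satisfies }T]\ge\beta .$$

*Proof* Let $p_v$ be the probability that $v$ is an end of a link of $T$, so that $\sum_vp_v\le2K$. Let $Q$ consist of the terminals, the ends of the links of $C$, and the vertices with $p_v\ge(\ln m)^{-2}$. Then $|Q|=O(\ln^2m)$.

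Call $T$ *regular* if $C$ contains every link of $\mathrm{cl}(T)$ that applies to $s$ and has both ends in $Q$. At most $2^h|Q|^2$ links apply to $s$ and have both ends in $Q$. By the union bound, $T$ is regular with probability at least $1/2$.

Condition on values of $z$ on $Q$ that satisfy $C$. For a regular $T$, consider the digraph of its links that apply to $s$. Give an end outside $Q$ the value $1$ exactly when it is reachable from a vertex of $Q$ with value $1$. A violated link would yield a path from a vertex of $Q$ with value $1$ to a vertex of $Q$ with value $0$, and hence a violated link of $C$. So this assignment satisfies $T$, and a random $z$ satisfies $T$ with probability at least $2^{-2K}$.

Thus $F(z)=\Pr_T[z\text{ satisfies }T]$ has conditional mean at least $2\beta$. Changing $z_v$ changes $F$ by at most $p_v$, and $\sum_{v\notin Q}p_v^2\le2K/\ln^2m$. McDiarmid's inequality with $\lambda=\beta$ gives the claim. □

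## 4 Approximating a separator

Let $H$ be an $\eta$-separator with $S$ nodes. In this section and the next, weights, thresholds and activation refer to $H$. We prove both parts of Theorem 1 together, setting

$$\Lambda=N/m\quad\text{for part 1},\qquad\Lambda=N^2/m^2\quad\text{for part 2}.$$

Assume for a contradiction that

$$S\le N^B\Lambda/m. \tag{4}$$

In both cases this implies $S\le m^{A-3}$.

We attach to each node $g$ a family $\mathcal T(g)$ of terms, which serve as approximate reasons for its activation. We also keep a set of *live* patterns. A link is live if it is short or its pattern is live. An *entry* of a pattern $s$ is a pair $(g,e)$, where $e$ is a long link with pattern $s$ that occurs in a term of $\mathcal T(g)$.

**Definition 5** A *witness* $\omega$ for $g$ is an activation set $I$ of $g$ together with a term $T_f\in\mathcal T(f)$ for each $f\in I$. Let $W(\omega)$ be the set of live links in $\bigcup_{f\in I}\mathrm{cl}(T_f)$. A term $C$ is a *kernel* of $g$ if some distribution on witnesses for $g$ satisfies

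$$\Pr[e\in W(\omega)]\le\frac{K+1-|C|}{r}\qquad\text{for every link }e\notin C. \tag{5}$$

**Algorithm 1** (construction of the terms)

1. Set $\mathcal T(v_{\rm in})=\{\emptyset\}$, and $\mathcal T(e)=\{\{e\}\}$ for each input link $e$. All other families are empty and all patterns are live.
2. If a live pattern has more than $\Lambda$ entries, remove it from the live set and repeat this step.
3. If some node $g$ has a kernel that contains no member of $\mathcal T(g)$, add an inclusion-minimal such kernel to $\mathcal T(g)$ and return to step 2. Otherwise stop.

The algorithm stops because there are finitely many terms. The families only grow and the live set only shrinks, so a kernel remains a kernel. Unless we say otherwise, the notation refers to the final state. In that state every kernel of $g$ contains a member of $\mathcal T(g)$, and every live pattern has at most $\Lambda$ entries.

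We use the sunflower lemma of Erdős and Rado [7]: among more than $j!\,r^j$ distinct sets of size $j\ge1$, there are $r+1$ whose pairwise intersections all coincide.

**Lemma 4** *Each family $\mathcal T(g)$ has $O(r^K)$ terms, and at least one pattern is live.*

*Proof* Suppose that more than $j!\,r^j$ terms of size $j\ge1$ were added to $\mathcal T(g)$. Take $r+1$ of them with common pairwise intersection $C_0$, and let $C$ be the one added last. When $C$ was added, the other $r$ were kernels. Mix their distributions uniformly. A link outside $C_0$ lies in at most one of these kernels, so it belongs to $W(\omega)$ with probability at most

$$\frac1r+\frac{K+1-j}{r}\le\frac{K+1-|C_0|}{r}.$$

Thus $C_0\subsetneq C$ was a kernel, contrary to the minimality of $C$.

It follows that there are $O(Sr^K)$ entries in total. By (4), the number of removed patterns is $O(Sr^K/\Lambda)=O(N^Br^K/m)$, which is less than $N^B$. □

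We next show that the terms are valid reasons for activation on almost all cuts. No bound on the in-degrees or weights is needed.

**Lemma 5** *Let $s$ be live. With probability $1-o(1)$ over $z$, the seeds $Y(s,z)$ activate every node $g$ such that $z$ satisfies a term of $\mathcal T(g)$.*

*Proof* Consider a term $C$ added to $\mathcal T(g)$, and fix a distribution that satisfied (5) at that moment. Since $s$ was live, each link outside $C$ that applies to $s$ lies in $\bigcup_{f\in I}\mathrm{cl}(T_f)$ with probability at most $(K+1)/r\le\beta(\ln m)^{-5}$.

Call an in-neighbor $f$ of $g$ *frequent* if $\Pr[f\in I]\ge\beta$, and *rare* otherwise. Let $d=t_g-\sum_{f\text{ frequent}}w_{fg}$. We apply Lemma 3 to $C$ and to each of the following random terms, all of which meet its hypothesis.

(a) For each frequent $f$, the term $T_f$ conditioned on $f\in I$.

(b) If $d>0$, the term $T_{f^*}$ obtained by drawing a witness and then a rare $f^*\in I$ with probability proportional to $w_{f^*g}$.

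In (b), the rare nodes of every activation set weigh at least $d$ in total. Hence

$$\Pr[f^*=f]\le\beta\,w_{fg}/d\qquad\text{for every rare }f. \tag{6}$$

Over all $g$ and $C$, we use Lemma 3 only $O(S^2r^K)=m^{O(1)}$ times. With probability $1-o(1)$ all its conclusions hold. Fix such a $z$, and argue by induction on the order in which terms were added. The claim is immediate for the initial terms.

Suppose that $z$ satisfies an added term $C\in\mathcal T(g)$. By (a), for each frequent $f$ it satisfies an earlier term of $\mathcal T(f)$. So all frequent nodes are active, and if $d\le0$ then $g$ is active. If $d>0$, then (b), the induction hypothesis and (6) give

$$\beta\le\Pr[z\text{ satisfies }T_{f^*}]\le\Pr[f^*\text{ is active}]\le\frac\beta d\sum_{f\text{ rare and active}}w_{fg}.$$

The active rare nodes thus supply the missing weight $d$, and $g$ is active. □

## 5 Proof of the lower bound

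We now follow the diffusion from the seeds $Y(X)$.

**Definition 6** Fix $X$. Let $e$ be a live link that holds in $X$ and occurs in a term of $\mathcal T(g)$. We define inductively when $e$ is *derived at* $g$. If $e$ is short, it is derived. If $e$ is long, it is derived when $e\in\mathrm{cl}(T)$ for a derived term $T$ of an in-neighbor of $g$. Here a *derived term* of a node $f$ is a member of $\mathcal T(f)$ all of whose links are derived at $f$. We call $X$ *slow* if every derived link has length at most $L/(2K)$.

### 5.1 The length of derived links

**Lemma 6** *The triple $X$ is slow with probability at least $1/2$.*

*Proof* Suppose that a derived link has length greater than $L/(2K)$. It is long, and its pattern $s$ is live. List the derived entries of $s$ so that the link of each is a concatenation of at most $K$ links that hold, each of them short or belonging to an earlier entry. Definition 6 provides such an order. If $H$ is acyclic, we use an order on all entries of $s$ that follows a topological order of their nodes and is fixed independently of $X$.

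Go through the list, marking the interval of each entry as *covered*. Each entry increases the covered length by less than $Kh$. So more than $L/(2K^2h)=N/(2K^2)$ entries increase it. In part 1 this is impossible, because $s$ has at most $N/m$ entries. In that case every $X$ is slow.

For part 2, we show that $\xi$ has a short description.

*Selecting entries.* Consider the entries that increase the covered length. If both endpoints of the interval were already covered, the number of connected components of the covered set decreases. Otherwise it increases by at most one. Hence at least $N/(4K^2)$ entries have an endpoint that was not covered before. For each of them, call one such endpoint its *front* and the other endpoint its *anchor*. The fronts are distinct times. Each is at distance at least $h$ from its own anchor, since the link is long.

Discard the at most two entries whose front is $0$ or $L$. Two remaining entries *conflict* if the front of one is at distance less than $h$ from the front or the anchor of the other. Fewer than $4h$ fronts are that close to the two endpoints of a given entry, so the conflict graph has average degree less than $8h$. By Turán's theorem it has an independent set containing at least a $1/(8h+1)$ fraction of its entries. We can therefore select

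$$k=\lfloor N/(40K^2h)\rfloor$$

entries without conflicts. The windows of their fronts are pairwise disjoint. They are also disjoint from the windows of all selected anchors other than $0$ and $L$.

*Describing the string.* Erase the symbols in the $k$ front windows, and record the following data.

1. The set of selected fronts: at most $2^L$ possibilities.
2. The symbols that were not erased: $m^{L+h-2}N^{-k}$ possibilities.
3. The set of selected entries: at most $\binom\Lambda k$ possibilities.
4. For each selected entry, the end of its link that corresponds to the anchor. If that end is not a terminal, we also record the rank of the anchor among the times that have the site of this end and no erased symbol in their window. Since $\xi$ is balanced, there are at most $(2m)^k$ possibilities in total.

These data determine all anchors, and the side of each anchor on which its front lies. To recover the fronts, process the selected entries in the fixed order. A selected front strictly between the current anchor and the current front belongs to an earlier entry, because the current entry covers it. The current front is therefore the nearest unused selected front on the correct side of the anchor. The other end of the link specifies the site of this front, and hence the erased symbols of its window. This recovers $\xi$.

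At least half of all strings are balanced. So the probability that $\xi$ has such a description for the pattern $s$ is at most

$$2\cdot2^L\binom\Lambda k\Bigl(\frac{2m}N\Bigr)^k\le2^{hN+1}\Bigl(\frac{6m\Lambda}{kN}\Bigr)^k=2^{hN+1}\bigl(O(1/m)\bigr)^k\le2^{-N},$$

where we used $\Lambda=N^2/m^2$ and $k=\Theta(N)$. A union bound over the $N^B$ patterns completes the proof. □

### 5.2 Derived terms at active nodes

**Lemma 7** *There is a slow $X$ such that every node activated by $Y(X)$ has a derived term.*

*Proof* Suppose not. For each slow $X$, let $g(X)$ be a node without a derived term that is activated as early as possible. It is not a seed, because the initial term of each seed is derived. So it has an activation set of nodes activated earlier, each of which has a derived term. These form a witness $\omega(X)$. Since $X$ is slow, all links of $W(\omega(X))$ hold and have length at most $L/2$.

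By Lemma 6, there is a node $g$ for which the event $\mathcal E=\{X\text{ is slow and }g(X)=g\}$ has probability at least $1/(2S)$. Choose an inclusion-maximal term $C$ such that

$$\Pr\bigl[\mathcal E\text{ and }C\subseteq W(\omega(X))\bigr]\ge\frac{r^{-|C|}}{2S}. \tag{7}$$

The empty term qualifies, so $C$ exists. If $|C|=K$, then Lemma 2 and $S\le m^{A-3}$ give $m^3\le2^{A+1}r^K$, which is false. Hence $|C|<K$.

Condition on the event in (7). By maximality, each link outside $C$ belongs to $W(\omega(X))$ with conditional probability less than $1/r$. So $C$ is a kernel of $g$, and it contains some $T\in\mathcal T(g)$. For any $X$ in this event we have $T\subseteq W(\omega(X))$. Every link of $T$ is then live, holds, and lies in the closure of a derived term of an in-neighbor of $g$. Thus $T$ is a derived term of $g=g(X)$, a contradiction. □

*Proof of Theorem 1* Take $X$ from Lemma 7. The separator accepts $Y(X)$, so its output $o$ has a derived term $T$. The links of $T$ have total length at most $L/2$. They contain no path from $v_{\rm in}$ to $v_{\rm out}$, because such a path would have total length $L$.

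Take a live pattern $s$, which exists by Lemma 4. Giving the value $1$ to the ends reachable from $v_{\rm in}$ along links of $T$, and $0$ to the other ends, satisfies $T$. A random cut therefore satisfies $T$ with probability at least $2^{-2K}$. By Lemma 5, some cut $z$ makes $H$ accept $Y(s,z)$. This is impossible, since $\mathrm{RI}(Y(s,z))\le n^{1-\eta}$.

So (4) is false. We obtain $S>m^{h(B+1)-2}$ in part 1 and $S>m^{h(B+2)-3}$ in part 2. The theorem follows from (1) and the choice of $m$. □

## 6 Consequences for integer programming formulations

**Definition 7** A *propagation program* of range $U\ge1$ has parameters $y\in\{0,1\}^V$ and variables $x_j\in\{0,\dots,U\}$. It minimizes a linear function of $x$ with nonnegative coefficients, subject to rows of the form

$$Mx_j\ \ge\ \sum_{i\ne j}a_ix_i+\sum_{v\in V}a'_vy_v-b,\qquad M>0,\quad a,a'\ge0. \tag{8}$$

The *head* $j$ and the real coefficients depend on the row. We require feasibility for every $y$, and denote the optimum by $\mathrm{val}(y)$.

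Formulation (1) of [14], with the deviations fixed to zero, is a propagation program of range one. So is the 0–1 version of the activation set formulation, whose rows are

$$x_j\ge y_j,\qquad x_j\ge\sum_{i\in I}x_i-|I|+1. \tag{9}$$

**Corollary 1** *Let $G$ and $\eta$ be as in Theorem 1. Consider a propagation program with $R$ rows and range $U$. Suppose that, for some $\kappa$, we have $\mathrm{val}(y)\ge\kappa$ whenever $\mathrm{RI}(y)\ge n/2$, and $\mathrm{val}(y)<\kappa$ whenever $\mathrm{RI}(y)\le n^{1-\eta}$. Then*

$$2RU\ge n^{B+1-\varepsilon}-n-1 .$$

*Proof* Variables that are not heads can be fixed to zero. We build a network with the nodes $V$ and a node $(j,\ell)$ for each head $j$ and $\ell\in[U]$. We read $x_j$ as the number of active nodes $(j,\cdot)$.

For each row with head $j$ and each $\ell\in[U]$, add a node that activates when the right-hand side of (8) exceeds $M(\ell-1)$, and let it activate $(j,\ell)$. This is a threshold condition, because the right-hand side takes finitely many values. The active nodes $(j,\cdot)$ always form an initial segment.

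By induction on the rounds, the final vector $\bar x$ is componentwise at most every feasible vector. It is also feasible. A violated row with $\bar x_j<U$ would activate $(j,\bar x_j+1)$, and one with $\bar x_j=U$ would be violated by every feasible vector. So $\bar x$ is optimal. An output node that tests whether the objective reaches $\kappa$ gives an $\eta$-separator with at most $n+2RU+1$ nodes. □

The same induction shows that rows of the form (9), on any set of nonnegative continuous variables, have a least solution, and that it is binary; compare [14, Proposition 3]. Hence a linear program of this form with a nonnegative objective, whose value is $\mathrm{RI}(y)$ for all $y$, needs $n^{B+1-o(1)}$ rows in the worst case. The single-level model obtained by dualizing it has that many columns. The nominal formulation of the same network has only $O(n)$ rows.

Proposition 1 shows that the exponent in Corollary 1 is optimal for $U=1$. It is also optimal at the other extreme, where the scenarios are enumerated by the values of one variable. The use of residues in such inequalities goes back to Lagarias [12].

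**Proposition 2** *For fixed $B$, every $G$ and every $k\in[n]$, there are an integer $\Pi=O(n^B)$ and a propagation program with $O(n)$ rows and range $\Pi+1$ such that $\mathrm{val}(y)\ge\Pi$ if and only if $\mathrm{RI}(y)\ge k$.*

*Proof* By Bertrand's postulate there are distinct primes $p_1,\dots,p_B$ in $(n,2^Bn]$. Let $\Pi$ be their product. An integer $\nu$ defines the scenario $\theta_j(\nu)=|\{b:p_b\text{ divides }\nu+j\}|$. By the Chinese remainder theorem, every scenario arises from some $0\le\nu<\Pi$. With $M_j=\sum_iw_{ij}+B$, minimize $\nu$ subject to the following rows, for all $j\in V$ and $b\in[B]$:

$$\begin{aligned}
p_bd_{bj}&\ge\nu+j, & p_bu_{bj}&\ge p_bd_{bj}+(p_b-1)\nu-j,\\
x_j&\ge\nu+y_j, & M_jx_j&\ge\textstyle\sum_iw_{ij}x_i+\sum_bu_{bj}-B-t_j+1,\\
nx_o&\ge\textstyle\sum_jx_j-k+1,\qquad & (\Pi+1)\nu&\ge\Pi x_o .
\end{aligned}$$

Fix $\nu\le\Pi$ and consider the least integer solution of all rows but the last. In it, $u_{bj}-\nu$ is $0$ if $p_b$ divides $\nu+j$, and $1$ otherwise. The fourth row becomes

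$$M_j(x_j-\nu)\ge\sum_iw_{ij}(x_i-\nu)-t_j-\theta_j(\nu)+1 .$$

So $x_j-\nu$ indicates whether $j$ is active in scenario $\theta(\nu)$, and $x_o-\nu$ indicates whether the influence is at least $k$. All values are at most $\Pi+1$. The last row holds exactly when $x_o=\nu$ or $\nu=\Pi$. The optimum is thus the first $\nu<\Pi$ whose scenario has influence below $k$, or $\Pi$ if there is none. □

## 7 Conclusions

For a fixed budget $B\ge1$, the worst-case size of a threshold network that evaluates robust influence on all seed sets is $n^{B+1-o(1)}$, and it is $n^{B+2-o(1)}$ if the network must be acyclic. Within this class, making one copy per scenario gives the best possible exponent, both for the original graph and for its time expansion. General integer variables can move the cost from the number of rows to the range of the variables, but in a propagation program they cannot remove it.

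Our proof does not cover arbitrary linear programs, networks with negative weights, or counterparts designed for a single seed cardinality. Its constants also grow quickly with $B$. Whether any of these larger classes admits a smaller exponent, and what happens when $B$ grows with $n$, are left open.

## A Table of notation

| Symbol | Meaning |
|---|---|
| $G$, $n$, $B$ | uncertain network, its number of nodes, budget |
| $\mathrm{RI}(y)$ | robust influence of the seeds $y$ |
| $H$, $S$, $o$ | separator, its number of nodes, its output |
| $D$, $h$, $m$ | auxiliary digraph, number of layers, alphabet size |
| $N=m^h$, $L=hN$ | sites per layer, length of the random walk |
| $s$, $z$ | pattern, random cut |
| $X=(\xi,\iota,\rho)$ | random string, injection and shifts |
| $Y(X)$, $Y(s,z)$ | seeds with large and small robust influence |
| $K$, $\mathcal T(g)$ | maximum size of a term, terms of node $g$ |
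| $W(\omega)$ | live links in the closures of the terms of a witness |
| $\Lambda$ | maximum number of entries of a live pattern |
| $R$, $U$ | rows and range of a propagation program |
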